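# When Newer Information Prevents Convergence: The Block Form of Successive Approximations for Logit Network Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We study origin-constrained logit demand combined with user-optimal assignment, for separable nondecreasing link costs. Let κ be the gain of the feedback loop, that is, the worst spectral radius of its linearization. Successive approximations converges from every starting point if κ < 1. Its block form, which updates M groups of origins in turn and reassigns the traffic after each group, has no such guarantee, however small κ may be. We prove that the block form converges if $\kappa\le 1/(10\sqrt{\lceil\log_2M\rceil})$. For every large M we construct a (very large) network with $\kappa\le 27\sqrt{\log\log M/\log M}$ on which it has an attracting cycle of period three.

## Introduction

Fisk and Nguyen [1] write the equilibrium between travel demand and network costs as

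$$d=H(u(d)), \tag{1}$$

where $u(d)$ is obtained by assigning the demand $d$ to the network. Besides iterating (1) directly, they suggest a block form, in which the demands of one origin, say, are recomputed and assigned before the next origin is treated. They expect the fresher information to speed up convergence, and weigh this against the extra assignments. A prior question is left aside. If the direct iteration converges because the feedback is weak, must the block form converge at all?

Two classical results suggest that it must. A contraction in the maximum norm remains convergent under any block updating [2]. Also, when the costs have a symmetric Jacobian, the theorem of Ostrowski and Reich [3] shows that the linearized block form converges as soon as the gain is below one, whatever the number and order of the blocks.

We show that the answer is nevertheless negative, in the symmetric case and on ordinary single-class networks. We also determine the largest gain that is safe for M blocks. It is of order $(\log M)^{-1/2}$, up to a factor $(\log\log M)^{1/2}$.

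The closest earlier work is linear. Oswald [4] showed that Gauss–Seidel methods can be slowed down by factors logarithmic in the dimension, because the triangular part of a matrix can have a much larger norm than the matrix itself. We borrow this mechanism. Further slow examples are given by Sun and Ye [5]. In all of these the method still converges.

Our gain is a relative smoothness constant in the sense of [6, 7]. The convergence results for that setting, including block versions such as [8], use steps short enough to decrease the objective. The undamped methods of [1] take longer steps. Spectral properties of logit maps have recently been studied in [9, 10]. We know of no earlier nonconvergence result or threshold of the present kind.

## The Network Equilibrium Model

Origin $i$ produces $O_i>0$ trips, which are divided among its own finite set of alternatives $j$ (destinations or modes). The set of demand vectors is

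$$\mathcal D=\Big\{d\ge0:\ \sum_jd_{ij}=O_i\ \text{ for all } i\Big\}.$$

The unit of cost is chosen to make the logit parameter equal to one, so that

$$H_{ij}(u)=O_i\,\frac{e^{x_{ij}-u_{ij}}}{\sum_{j'}e^{x_{ij'}-u_{ij'}}},$$

with given constants $x_{ij}$.

The cost of each link is a nonnegative, continuous, nondecreasing function of its own flow, and routes are chosen in a user-optimal way. Let $B(d)$ be the minimum value of Beckmann's objective. Then $B$ is convex, $u$ is continuous, and $u=\nabla B$ [11, 12]. Put

$$E(d)=\sum d_{ij}(\log d_{ij}-x_{ij}),\qquad f=E+B.$$

The unique solution $d^*$ of (1) is the minimizer of $f$ on $\mathcal D$ (compare [13]).

For $z,d\in\mathcal D$ with $d>0$, write

$$D(z,d)=\sum z_{ij}\log\frac{z_{ij}}{d_{ij}},\qquad D_B(z,d)=B(z)-B(d)-u(d)\cdot(z-d),$$

and let $\|\delta\|_d^2=\sum\delta_{ij}^2/d_{ij}$. The logit formula gives, origin by origin and for any cost vector $y$,

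$$y\cdot z+E(z)=y\cdot H(y)+E(H(y))+D(z,H(y)). \tag{2}$$

The **gain** κ is the least constant for which $\kappa E-B$ is convex on $\mathcal D$. Thus

$$0\le D_B(z,d)\le\kappa D(z,d). \tag{3}$$

If $u$ is continuously differentiable, κ is the supremum, over $d>0$, of the spectral radius that the Jacobian of $H\circ u$ has at $d$ when the constants $x_{ij}$ make $d$ the equilibrium. For a car/transit choice with fixed transit costs, this Jacobian is the matrix whose row sums are bounded in Theorem 3 of [1].

## Solution methods

We compare two procedures.

i) *Successive approximations.* Set $d^{k+1}=H(u(d^k))$.

ii) *Block form.* The origins are partitioned into $M\ge2$ blocks. The sweep from $d^k$ to $d^{k+1}$ computes

$$d_g^{k+1}=H_g\big(u(d_1^{k+1},\dots,d_{g-1}^{k+1},d_g^k,\dots,d_M^k)\big),\qquad g=1,\dots,M.$$

The first procedure is easily dealt with, and we record the result for comparison.

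**Theorem 1.** If $\kappa<1$, successive approximations converges from every starting point, and $D(d^*,d^k)=O(\kappa^k)$.

**Proof.** Let $e(z)=f(z)-f(d^*)\ge0$ and

$$\Phi(d)=f(d^*)-\min_{z\in\mathcal D}\,[f(z)-D_B(z,d)].$$

By (2), for every $z\in\mathcal D$,

$$e(z)+\Phi(d^k)=D(z,d^{k+1})+D_B(z,d^k).$$

Take $z=d^{k+2}$ and use this identity at $k+1$ and at $k$. With (3) it gives

$$e(z)+\Phi(d^{k+1})=D_B(z,d^{k+1})\le\kappa D(z,d^{k+1})\le\kappa\,[e(z)+\Phi(d^k)].$$

Hence $\Phi(d^{k+1})\le\kappa\Phi(d^k)$. Taking $z=d^*$ gives $D(d^*,d^{k+1})\le\Phi(d^k)$. ‖

## Convergence properties of the block form

Suppose one block is updated, taking $d$ to $d'$. By (2), the objective $f$ changes by $D_B(d',d)-D(d,d')$. Define

$$P_k=D(d^{k+1},d^k),\qquad Q_k=D(d^k,d^{k+1}).$$

Adding over a sweep and using (3), we obtain

$$f(d^{k+1})-f(d^k)\le\kappa P_k-Q_k. \tag{4}$$

For small changes $P_k$ and $Q_k$ nearly agree, which explains the linear theory. But a demand that jumps up by a large factor $e^R$ contributes about $R$ times as much to $P_k$ as to $Q_k$. We therefore need to control such jumps. Put $\Lambda=\lceil\log_2M\rceil$.

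**Lemma 1.** Let $p,q,m\in\mathcal D$ be positive, and let δ be a difference of two points of $\mathcal D$. Let $s^g$ equal $q$ on the blocks before $g$, $m$ on block $g$, and $p$ on the blocks after $g$. Then

$$\Big|\sum_g\,[u_g(s^g)-u_g(m)]\cdot\delta_g\Big|\le2\kappa\Lambda\,\big(\|p-m\|_m^2+\|q-m\|_m^2\big)^{1/2}\|\delta\|_m .$$

**Proof.** Both $B$ and $\kappa E-B$ are convex. Hence the gradient of $B$ along $\mathcal D$ is locally Lipschitz where $d>0$, and almost everywhere

$$|\eta^TB''(d)\,\eta'|\le\kappa\|\eta\|_d\|\eta'\|_d$$

for vectors $\eta,\eta'$ tangent to $\mathcal D$.

Let $s,s'\in\mathcal D$ be positive and agree on the support of a tangent vector η. We integrate this bound along the segment from $s$ to $s'$. (If necessary, use nearby translates of the segment and the continuity of $u$.) Since $(1-t)s+ts'\ge(1-t)s$ and $\int_0^1(1-t)^{-1/2}dt=2$, the result is

$$|[u(s')-u(s)]\cdot\eta|\le2\kappa\|s'-s\|_s\|\eta\|_s. \tag{5}$$

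We now use the bisection argument of Rademacher and Menshov. Bisect $\{1,\dots,M\}$ repeatedly, obtaining a tree of intervals of depth Λ. For an interval $J$, let $s^J$ equal $q$ before $J$, $m$ on $J$, and $p$ after $J$. The root gives $m$, and the leaves give the $s^g$.

Let $J'$ and $J''$ be the left and right halves of $J$. By (5),

$$|[u(s^{J'})-u(s^J)]\cdot\delta_{J'}|\le2\kappa\|(p-m)_{J''}\|_m\|\delta_{J'}\|_m,$$

$$|[u(s^{J''})-u(s^J)]\cdot\delta_{J''}|\le2\kappa\|(q-m)_{J'}\|_m\|\delta_{J''}\|_m.$$

The sum in the lemma telescopes into the terms inside these absolute values. Intervals of equal depth are disjoint, so by Cauchy–Schwarz each depth contributes at most $1/\Lambda$ of the stated bound. ‖

**Theorem 2.** If $\kappa\le1/(10\sqrt\Lambda)$, the block form converges to $d^*$ from every starting point.

**Proof.** Fix $k\ge2$, so that all the vectors below are positive. Put

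$$a=d^{k-1},\quad b=d^k,\quad c=d^{k+1},\quad m=(a+b+c)/3,\quad\delta=c-b,$$

and let $\rho=\max(\|b-a\|_m,\|c-b\|_m)$. For $p,q\in\mathcal D$ we have

$$\sum\frac{(p-q)^2}{p+q}\le2\sum(\sqrt p-\sqrt q)^2\le2D(p,q).$$

It follows that $\rho^2\le6(Q_{k-1}+Q_k)$. The triangle inequality gives

$$\|a-m\|_m\le\rho,\qquad\|c-m\|_m\le\rho,\qquad\|b-m\|_m\le2\rho/3.$$

Let $y_g$ and $y'_g$ be the costs from which $b_g$ and $c_g$ were computed. By the logit formula,

$$P_k+Q_k=\sum_g(y_g-y'_g)\cdot\delta_g. \tag{6}$$

Let $\bar y_g$ and $\bar y'_g$ be the costs of block $g$ in the same two states, but with the demand of block $g$ replaced by $m_g$. Apply Lemma 1 with $(p,q)=(a,b)$ and with $(p,q)=(b,c)$. This gives

$$\sum_g(\bar y_g-\bar y'_g)\cdot\delta_g\le\tfrac43\sqrt{13}\,\kappa\Lambda\rho^2. \tag{7}$$

The remaining differences involve a change in block $g$ alone. Any differentiable convex function $F$, with linearization error $D_F$, satisfies

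$$[\nabla F(p)-\nabla F(q)]\cdot(c-b)=D_F(c,q)-D_F(c,p)+D_F(b,p)-D_F(b,q).$$

The right side is at most $D_F(c,q)+D_F(b,p)$. Take for $F$ the function $B$ with the other blocks held fixed. Then (3) yields

$$(y_g-\bar y_g)\cdot\delta_g\le\kappa\,[D(c_g,m_g)+D(b_g,a_g)],$$

$$(\bar y'_g-y'_g)\cdot\delta_g\le\kappa\,[D(c_g,b_g)+D(b_g,m_g)].$$

Since $D(z,m)\le\|z-m\|_m^2$, these terms add up to at most $\kappa(P_{k-1}+P_k+\tfrac{13}{9}\rho^2)$. Combining this with (6) and (7), we find

$$P_k\le\kappa(P_{k-1}+P_k)+38\kappa\Lambda\,(Q_{k-1}+Q_k). \tag{8}$$

Sum (8) and (4) over $k=2,\dots,n$. As $f$ is bounded, there is a constant $C$ independent of $n$ such that

$$(1-2\kappa)\sum P_k\le76\kappa\Lambda\sum Q_k+C,\qquad\sum Q_k\le\kappa\sum P_k+C.$$

By hypothesis $76\kappa^2\Lambda/(1-2\kappa)\le0.95$, so $\sum Q_k$ converges. Hence $d^{k+1}-d^k\to0$. By continuity every cluster point satisfies (1), and so equals $d^*$. ‖

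## A cycling distribution/assignment model

We now show that the dependence on $M$ cannot be removed. In the model below, origin $n$ produces one trip and chooses between two destinations, $(n,+)$ and $(n,-)$. Its demand for the first is $p_n=\sigma(\theta_n)$, where $\sigma(\theta)=1/(1+e^{-\theta})$.

Fix $0<\lambda\le1/4$, and set

$$L=\big\lceil\exp\big(154\lambda^{-2}\log(4/\lambda)\big)\big\rceil,\qquad M=3L+2.$$

**Theorem 3.** There is a model on an acyclic network, with a single route from each origin to each of its two destinations, and a partition of the origins into $M$ blocks, such that:

i) the gain is at most $3\lambda$, and in the variables θ the map $H\circ u$ is a contraction of modulus at most $3\lambda$ in the Euclidean norm;

ii) the block form has a cycle of period three sweeps, and every starting point close enough to the cycle lands on it after one sweep.

There is also a model satisfying i) and ii) in which every origin is a block by itself.

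The construction has three ingredients: a cycle for one origin, a coupling that drives it, and a network that carries the coupling.

**Lemma 2.** There are numbers $r\ge1$, $R\ge r+1$ and $0<b\le11\lambda^{-1}\log(4/\lambda)$ with the following property. Let $(t_0,t_1,t_2)=(0,-R,-r)$ and $z_k=\sigma(t_k)$, with indices taken modulo 3. Then

$$t_k+\lambda t_{k-2}+b\,z_{k-1}\quad\text{does not depend on }k. \tag{9}$$

**Proof.** Take $r=\log(4/\lambda-1)$, so that $z_2=\lambda/4$. Condition (9) amounts to

$$b\,(\tfrac12-z_1)=R-(1-\lambda)r,\qquad b\,(z_2-z_1)=\lambda R-r.$$

Define $b$ by the first equation. The second then says that

$$(\lambda R-r)(\tfrac12-z_1)-(R-(1-\lambda)r)(z_2-z_1)$$

vanishes. This expression is negative at $R=r/\lambda$. At $R=4r/\lambda$ it is at least $\tfrac98r-r>0$. So it has a zero between these values, and there $0<b\le\tfrac83R\le11r/\lambda$. ‖

Next let $K$ be the symmetric circulant matrix of order $M$ with entries $K_{\tau\tau'}=k_{\tau-\tau'}$, where

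$$k_0=1,\qquad k_i=k_{M-i}=\frac{\sin(2\pi i/3)}{12\,i}\quad(1\le i\le L),$$

and all other $k_i$ are zero. For $j=0,1,2$, let $S_j$ be the sum of the $k_i$ with $0<i<M$ and $i\equiv j\pmod 3$.

**Lemma 3.**

i) $S_0=S_2$, and $S=S_1-S_0$ is at least $(\log L)/14$.

ii) $\|K\|_2\le3/2$.

iii) $K=\sum_{t=1}^T\pi_t\,\xi^t(\xi^t)^{\top}$ for some vectors $\xi^t\in\{\pm1\}^M$ and some probabilities $\pi_t>0$.

**Proof.** Since $M\equiv2\pmod3$, the map $i\mapsto M-i$ preserves the residue 1 and exchanges the residues 0 and 2. Hence $S_0=S_2$, and

$$S=\frac{\sqrt3}{24}\Big(2\sum_{i\le L,\ i\equiv1}\frac1i+\sum_{i\le L,\ i\equiv2}\frac1i\Big)\ge\frac{\sqrt3}{24}\sum_{i\le L}\frac1i .$$

This proves i).

The eigenvalues of $12K-6I$ are

$$\mu_j=6+2\sum_{i\le L}\frac{\sin(2\pi i/3)\cos(2\pi ij/M)}{i}.$$

The classical bound $|\sum_{i\le L}\sin(i\alpha)/i|\le1+\pi/2$, valid for all α and $L$, shows that $0\le\mu_j\le12$. This proves ii).

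For iii), choose $j$ with probability $\mu_j/(6M)$, and choose $\alpha\in\{0,\pi/2\}$ uniformly. Then choose independent signs $\xi_\tau$ with means $\cos(2\pi j\tau/M-\alpha)$. For $\tau\ne\tau'$, the expectation of $\xi_\tau\xi_{\tau'}$ is

$$\frac1{12M}\sum_j\mu_j\cos\frac{2\pi j(\tau-\tau')}M=K_{\tau\tau'},$$

and for $\tau=\tau'$ it is 1. ‖

Put $s=b/S$. By Lemmas 2 and 3 and the choice of $L$, we have $0<s\le\lambda$.

Each vector $\xi^t$ will describe how origins share a pair of links. To keep drivers from switching routes at these links, we use many copies of each origin, arranged as in a butterfly network.

Choose an integer $h$ with $M^22^{-h/2}\le1/2$, and let $\Omega=\mathbb Z_M^h\times\mathbb Z_M$. The origins are the points $n=(n_1,\dots,n_T)\in\Omega^T$, with $n_t=(v_t,w_t)$. The *type* of $n$ is

$$\tau(n)=\sum_tw_t+\sum_{t<t'}v_t\cdot v_{t'}\pmod M.$$

The *$t$-line* of $n$ is the set of origins that agree with $n$ outside coordinate $t$. It contains equally many origins of each type. Write $\xi^t(n)=\xi^t_{\tau(n)}$.

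For every $t$ and every $t$-line, create two *shared links*, marked $+$ and $-$. Each has cost $s\pi_tM/(2|\Omega|)$ times its flow.

For every origin $n$ and sign ε, create a route from $n$ to $(n,\varepsilon)$. For $t=1,\dots,T$ in turn, it takes the link marked $\varepsilon\xi^t(n)$ on the $t$-line of $n$. The origin, these links and the destination are joined by $T+1$ connectors labelled $(n,\varepsilon)$. All connectors have zero cost, except that the last connector labelled $(n,+)$ has a cost $\varphi_n(p_n)$, specified below.

**Lemma 4.** The route just described is the only one from $n$ to $(n,\varepsilon)$. The cost difference between the two destinations of origin $n$ is

$$\varphi_n(p_n)+s\,\big[\widehat K(p-\tfrac12)\big]_n, \tag{10}$$

where $\widehat K$ is positive semidefinite and $\|\widehat K\|_2\le2$. On vectors that depend only on the type, $\widehat K$ acts as $K$.

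**Proof.** Follow the labels of the connectors along any path from $n$ to $(n,\varepsilon)$. Coordinate $t$ of the label can change only at the $t$-th shared link. The first and last labels both have origin $n$, so no coordinate ever changes. The marks on the shared links then force all the signs to equal ε.

Let $A_t$ denote averaging over $t$-lines, and let $X_t$ denote multiplication by $\xi^t(n)$. On a given $t$-line, the flows on the links marked $+$ and $-$ differ by $\sum_{n'}\xi^t(n')(2p_{n'}-1)$. This gives (10) with

$$\widehat K=M\sum_t\pi_tX_tA_tX_t .$$

Since types are equally represented on each line, $\widehat K$ acts as $K$ on functions of the type.

To bound the norm, let $\mathbb E$ and $\|\cdot\|$ refer to the uniform distribution on origins. We have $\widehat K=VV^*$, where

$$Vg=\sum_t\sqrt{M\pi_t}\,X_tg_t$$

and each $g_t$ ranges over functions that do not depend on $n_t$. Thus

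$$\|Vg\|^2=M\sum_{t,t'}\sqrt{\pi_t\pi_{t'}}\ \mathbb E\big[\xi^t(n)\,\xi^{t'}(n)\,g_t\,g_{t'}\big].$$

Expand $\tau\mapsto\xi^t_\tau\xi^{t'}_\tau$ in the characters χ of $\mathbb Z_M$. All coefficients have modulus at most one. The trivial character has coefficient $\xi^t\cdot\xi^{t'}/M$, and it is the only one present when $t=t'$. Its total contribution is

$$\mathbb E\,\Big|\sum_t\sqrt{\pi_t}\,g_t\,\xi^t\Big|^2\le\|K\|_2\sum_t\|g_t\|^2 .$$

Now let $t\ne t'$ and let χ be nontrivial. Fix all coordinates other than $n_t$ and $n_{t'}$. Then $\chi(\tau(n))$ equals $\chi(v_t\cdot v_{t'})$ times a unimodular function of $n_t$ and a unimodular function of $n_{t'}$. Moreover $g_t$ depends only on $n_{t'}$, and $g_{t'}$ only on $n_t$.

The matrix $(\chi(vv')/M)_{v,v'\in\mathbb Z_M}$ has norm $(\operatorname{ord}\chi)^{-1/2}\le2^{-1/2}$. Taking its $h$-th tensor power, as in Lindsey's lemma, we obtain

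$$\big|\mathbb E[\chi(\tau(n))\,g_tg_{t'}]\big|\le2^{-h/2}\|g_t\|\,\|g_{t'}\|.$$

The nontrivial characters therefore contribute at most $M^22^{-h/2}\sum_t\|g_t\|^2$. Hence $\|\widehat K\|_2\le\frac32+\frac12$. ‖

**Proof of Theorem 3.** At step $k=0,1,2,\dots$ we update the origins of type $k\bmod M$, so that $M$ steps make a sweep. These origins are updated either together, or one at a time in a fixed order. We arrange that step $k$ gives each of them the demand $z_k$.

Before step $k$, type $k-i$ then holds the demand $z_{k-i}$, for $i=1,\dots,M$. In particular the type being updated holds $z_{k-M}=z_{k-2}$. By Lemmas 3 and 4, when origin $n$ is updated its cost difference is, up to a constant independent of $k$,

$$\varphi_n(z_{k-2})+s\,[(1-\omega_n)z_{k-2}+\omega_nz_k]+b\,z_{k-1}. \tag{11}$$

Here $\omega_n=0$ if the origins of a type are updated together. Otherwise $\omega_n\in[0,1]$ is the π-weighted average, over $t$, of the fraction of origins of the same type on the $t$-line of $n$ that precede $n$.

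Prescribe three values of $\varphi_n$ by

$$\varphi_n(z_{k-2})=\lambda t_{k-2}-s\,[(1-\omega_n)z_{k-2}+\omega_nz_k]+C,\qquad k=0,1,2,$$

with $C$ large enough to make them positive. The bracket lies in $[0,\frac12]$, we have $s\le\lambda$, and the $t_k$ are at least one apart. As a function of θ, these data therefore have difference quotients in $[\lambda/2,3\lambda/2]$. Extend them so that $\varphi_n\circ\sigma$ is nondecreasing, $2\lambda$-Lipschitz, constant near each $t_k$, and constant outside $[-R,0]$.

Expression (11) is now $\lambda t_{k-2}+bz_{k-1}$ plus a constant. By (9), the logit constants of origin $n$ can be chosen so that its update returns $\theta_n=t_k$ for every $k$. Successive sweeps give each origin the log-odds $-R,\ 0,\ -r,\ -R,\dots$, which is a cycle of period three.

Each shared link carries only finitely many different flows in the assignments along this cycle. Replace its linear cost by a nonnegative, nondecreasing, piecewise linear cost that has the same values at those flows, is constant near each of them, and has at most twice the original slope. The cycle is unchanged. All link costs are now locally constant along it, so a sweep that starts close enough reproduces the cycle exactly. This proves ii).

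As a function of $p$, the shared links now contribute to $B$ a Hessian between $0$ and $2s\widehat K$, and so of norm at most $4\lambda$. The links $\varphi_n$ contribute a diagonal matrix with entries at most $2\lambda/(p_n(1-p_n))$. The Hessian of $E$ is diagonal with entries $1/(p_n(1-p_n))\ge4$. Hence the gain is at most $3\lambda$.

Finally, σ is $\frac14$-Lipschitz. So the map $\theta\mapsto\theta'$ defined by $H\circ u$ has Euclidean Lipschitz constant at most $2\lambda+\frac14\cdot4\lambda=3\lambda$. This proves i). ‖

Let $\kappa_M$ be the supremum of the numbers κ such that the block form with $M$ blocks converges, from every starting point, in every model of gain at most κ. The two bounds combine as follows.

**Theorem 4.** For all sufficiently large $M$,

$$\frac1{10\sqrt{\lceil\log_2M\rceil}}\ \le\ \kappa_M\ \le\ 27\sqrt{\frac{\log\log M}{\log M}} .$$

**Proof.** The lower bound is Theorem 2. For the upper bound, take $\lambda=9\sqrt{\log\log M/\log M}$ in Theorem 3. For large $M$ we have $\lambda\le1/4$ and $\log(4/\lambda)\le\frac12\log\log M$. Hence $L\le M^{77/81}+1$, and $3L+2\le M$. Any further blocks can be supplied by isolated origins with constant costs. ‖

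## Discussion

In the model of Theorem 3, successive approximations is a contraction with modulus as small as one wishes, and the linearized block form is stable wherever it is defined. The block form still cycles, for two reasons that act together.

First, an origin updated in mid-sweep sees a mixture of old and new demands. This can magnify a weak coupling by a factor of order $\log M$. Second, a sudden rise in a small logit share overshoots and increases $f$, and this increase sustains the cycle. It requires jumps in log-odds of order at least $1/\kappa$, while the magnified coupling supplies jumps of order $\kappa\log M$. Comparing the two explains the threshold $(\log M)^{-1/2}$.

The results have three limitations.

i) The bounds in Theorem 4 differ by a factor of order $\sqrt{\log\log M}$, which we have not removed.

ii) The networks of Theorem 3 are far larger than any real one, and the constants have not been optimized. They rule out a guarantee that depends on the gain alone, but they do not show that cycling is common in practice.

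iii) Theorems 1 and 2 use $u=\nabla B$ and blocks made of whole origins. They do not cover the asymmetric car/transit model of [1], in which transit costs depend on automobile flows, or a decomposition that splits one logit choice by mode.
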